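# Sharp Thresholds for Out-of-Domain Unlabeled Data in Multiclass Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberi et al. (2024) proved that unlabeled samples from a shifted distribution help to classify two symmetric Gaussians. We sharpen their non-robust bound and extend it to $K$ Gaussian classes in $\mathbb R^d$ with known isotropic noise, arbitrary weights, and arbitrary means. No separation is assumed. With $m$ labeled samples, $n$ unlabeled samples and a Hellinger shift $\alpha$, the worst-case excess risk is at least of order

$$\min\Big\{1,\ \sqrt{Kd/m},\ \sqrt{K/m}+\alpha+(Kd/n)^{1/4}\Big\}.$$

Without knowing $\alpha$, we attain this rate up to logarithms when $n\le d\max\{m,m^2/K^3\}$. We attain it up to constants when $K$ is bounded, or when $n\ge K^{C}dm^2$ for an absolute constant $C$. In particular, if $\alpha$ is at most a small multiple of $\epsilon$, then $\tilde O(Kd/\epsilon^4)$ unlabeled samples and $\tilde O(K/\epsilon^4)$ labels give excess risk $\epsilon$. Up to logarithms, no method with a dimension-free label budget can use fewer unlabeled samples. A gap remains for large $K$ and intermediate $n$, and the results for general $K$ carry no running-time guarantee.

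## 1 Introduction

Unlabeled data are often collected from a source other than the one on which a classifier will be used. Three quantities then matter: the number of unlabeled samples, the size of the shift, and the number of labels still required. For two symmetric Gaussian classes, Theorem 4.2 of Saberi et al. (2024) bounds the excess risk, with probability $1-\delta$, by

$$O\left(\Big(\frac{d\alpha}{m}+\frac dm\sqrt{\frac{d+\log(1/\delta)}{2n+m}}\Big)^{1/4}+\sqrt{\frac{\log(1/\delta)}m}\right).\tag{1}$$

Here the norms of the means and the noise levels are treated as constants. They deduce that the number of labels can be independent of $d$ when $\alpha=O(1/d)$ and $n=\Omega(d^3)$.

This paper finds the correct threshold for each of the three quantities, for any number of spherical Gaussian classes with known noise level. The threshold for $n$ is determined up to logarithms. The difficulty is that overlapping components cannot be recovered from a moderate amount of unlabeled data. We show that recovery is unnecessary. Any mixture that fits the unlabeled density determines a small family of classifiers, and one member of that family is nearly optimal.

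Section 2 defines the problem and Section 3 describes two estimators. Section 4 states the bounds and Section 5 concludes. Proofs are in the appendices.

### 1.1 Prior works

The value of unlabeled samples in mixture models has been studied since Castelli and Cover (1996). For two symmetric Gaussians with signal-to-noise ratio $s$ and no shift, Tifrea et al. (2023) obtain the rate $e^{-s^2/2}\min\{s,d/(sm+s^3n)\}$, under conditions on the sample sizes. Maximizing this expression over $s$ already gives the terms $\sqrt{d/m}$ and $(d/n)^{1/4}$. Our bounds are uniform over all configurations of means, and they do not replace that faster rate at a fixed $s$. Shifted Gaussian mixtures also appear in adversarial robustness (Deng et al., 2021) and in transfer for clustering (Tian et al., 2022; Chakraborty and Nandy, 2026).

For many components, the closest works are Dan et al. (2018) and Ge et al. (2023). The first bounds the number of labels needed to match estimated components to classes. The second assumes that a good density estimate identifies the latent model, and verifies this for well-separated mixtures. Such identification is very slow in our setting, because the optimal error for the mixing distribution contains a term $n^{-1/(4K-2)}$ (Doss et al., 2023). The density, in contrast, can be learned at rate $\tilde O(\sqrt{Kd/n})$ (Ashtiani et al., 2020).

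Our proofs borrow several ideas:

- spectral projection (Vempala and Wang, 2004);
- splitting a Gaussian observation into independent views (see Rasines and Young, 2023), and the low rank of multi-view moments (Anandkumar et al., 2012);
- locating atoms with nonnegative test functions that vanish on a given set (Wu and Yang, 2020; Diakonikolas and Kane, 2020);
- barycentric spanners (Awerbuch and Kleinberg, 2008) and Maurey's sparsification (Pisier, 1981).

### 1.2 Main contributions

Items (i) to (iii) concern the $K$-class model with known noise level in Section 2.

(i) Theorem 4.1 attains the optimal unlabeled term $(Kd/n)^{1/4}$ up to logarithms, with a label budget that is nearly linear in $K$ and free of $d$. At any fixed accuracy and for a small enough shift, $\tilde O(K)$ labels and $\tilde O(Kd)$ unlabeled samples therefore suffice together.

(ii) Theorem 4.2 attains the optimal terms $\sqrt{K/m}$ and $\alpha$, and the optimal exponent in $(d/n)^{1/4}$, with no logarithmic loss. Its unlabeled term carries a larger power of $K$.

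(iii) Theorem 4.3 shows that all three terms are necessary. This determines the minimax rate outside one window of values of $n$.

(iv) In the original two-class model, Corollary 4.5 improves (1) with a polynomial-time linear classifier that needs neither the shift nor the noise levels.

### 1.3 Notation and definitions

Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$ and $\varphi=\varphi_1$. For a law $P$ on $\mathbb R^d\times[K]$, let $f_k(x)$ be its density at $(x,k)$. The excess risk of a classifier $h$ over the Bayes rule is

$$\mathcal E_P(h)=\int\big(\max_k f_k(x)-f_{h(x)}(x)\big)\,dx .$$

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Distances between functions are in $L^1$. For a finite signed measure $\nu$, put $N_v(\nu)=\|\nu*\varphi_v\|_1$, which is nonincreasing in $v$. A *dipole* is a measure $a\delta_\mu-a'\delta_{\mu'}$ with $a,a'\ge0$.

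We write $\ell=\log(e/\delta)$ and $\Lambda=\log(Kdmn/\delta)$. The symbols $C,c,c_0,c_1$ denote positive absolute constants, and $C$ may change from line to line.

## 2 Problem definition

Let $K,d\ge2$. Denote by $\mathcal G_K$ the set of laws with

$$f_k(x)=\pi_k\,\varphi(x-\mu_k),\qquad k\in[K],$$

where $\pi$ is any probability vector and the $\mu_k$ are any points of $\mathbb R^d$. The noise level of each domain is assumed known, and each sample has been divided by it.

Let $P_0,P_1\in\mathcal G_K$ satisfy $H(P_0,P_1)\le\alpha$. The learner receives independent samples

$$S_0=\{(X_i,y_i)\}_{i=1}^m\sim P_0^m,\qquad S_1=\{X_i'\}_{i=1}^n\sim P_{1,X}^n,$$

and wants $\mathcal E_{P_0}$ to be small. It knows $K$ but not $\alpha$. The labels of $P_1$ are never observed, so its components may be numbered in whichever way makes $\alpha$ smallest.

If the two domains have parameters $(\pi,\mu)$ and $(\pi',\mu')$, then

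$$H(P_0,P_1)\le\|\sqrt\pi-\sqrt{\pi'}\|_2+\tfrac12\Big(\sum_k\pi_k\|\mu_k-\mu_k'\|^2\Big)^{1/2}.$$

This follows from $H^2(\mathcal N(\mu,I),\mathcal N(\mu',I))=2(1-e^{-\|\mu-\mu'\|^2/8})$. A displacement of the means by $O(\alpha)$, as in Saberi et al., is thus a special case.

## 3 Proposed method: learning from a fitted density

Both estimators first fit a mixture $q(x)=\sum_{j=1}^K\omega_j\varphi(x-\lambda_j)$ to $S_1$. The fitted means $\lambda_j$ need not be close to the true ones. Each step below that uses data takes a fresh constant fraction of the relevant sample.

### 3.1 Sparse combinations of the fitted means

Fit $q$ with the estimator of Fact A.2, and set $L=\min\{K,\lceil\sqrt{m/K}\rceil\}$. Let $\Sigma_L$ be the set of linear combinations of at most $L+1$ fitted means. Define

$$\mathcal H_L=\Big\{x\mapsto\arg\max_k\,(\langle w_k,x\rangle+b_k):\ w_k\in\Sigma_L,\ b_k\in[-\infty,\infty)\Big\},$$

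with ties going to the smallest index. The candidate $h_1$ minimizes the empirical error over $\mathcal H_L$.

### 3.2 A linear space around a pilot estimate

The second estimator builds one space of dimension at most $2K$ that nearly contains every class density. Let $\theta$ be the constant of Fact A.4. For a sufficiently large $c_1$, put

$$\tau=K^{c_1}\sqrt{(d+\ell)/n},\qquad \zeta=K^{4/\theta}\sqrt\tau .$$

1. **Projection and fit.** Let $U$ be the span of the top $\min(K,d)$ right singular vectors of the unlabeled data matrix. Project fresh unlabeled data onto $U$. Fit $q$, with means in $U$, by minimum distance (Fact A.1).

2. **Plausible components.** Let $\mathcal W=\operatorname{span}\{\varphi_2(\cdot-\lambda_j):j\in[K]\}$ and
$$\mathcal S=\{a\delta_\mu:\ 0\le a\le1,\ \mu\in U,\ \operatorname{dist}(a\varphi_2(\cdot-\mu),\mathcal W)\le\sqrt\tau\}.$$

3. **Spanning the differences.** Let $\mathcal D=\{\nu/(N_1(\nu)+\zeta):\nu\in\mathcal S-\mathcal S\}$. For $\nu\in\mathcal D$, let $w_\nu$ be a point of $\mathcal W$ nearest to $\nu*\varphi_2$. These points form a bounded set whose span has dimension $r\le K$. Choose $\nu_1,\dots,\nu_r\in\mathcal D$ so that $|\det(w_{\nu_1},\dots,w_{\nu_r})|$, computed in that span, is at least half its supremum.

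4. **Pilot.** From labeled data, compute the minimum distance estimate $(\tilde f_k)$ among laws in $\mathcal G_K$ whose weighted atoms $\pi_k\delta_{\mu_k}$ all lie in $\mathcal S$. Let $\mathcal U$ be the span of the $\tilde f_k$ and the $\nu_i*\varphi$. Its dimension $D$ is at most $2K$.

5. **Regression.** Take an Auerbach basis $u_1,\dots,u_D$ of $\mathcal U$, so that $\|u_i\|_1=1$ and $\max_i|t_i|\le\|\sum_it_iu_i\|_1$ for all real $t_i$. Define the probability density
$$w=\frac q2+\frac1{2D}\sum_i|u_i| .$$
Let $\psi=(\psi_1,\dots,\psi_D)^\top$ be an orthonormal basis of $\{u/w:u\in\mathcal U\}$ in $L^2(w)$. For each $j$ allowed in Fact A.3, let $\hat A_j$ be the robust mean of the $K\times D$ matrices $e_{y_i}\psi(X_i)^\top$. The candidates are $h_j(x)=\arg\max_k(\hat A_j\psi(x))_k$.

### 3.3 Model selection

Let $h_0$ be the Bayes rule of the model fitted from labeled class frequencies and class averages. Each estimator returns the candidate $h_j$, $j\ge0$, that minimizes validation error plus $\sqrt{j/m}$. If the family in step 4 is empty, the second estimator returns $h_0$.

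## 4 Theoretical guarantees and generalization bounds

The first bound makes nearly optimal use of the unlabeled sample.

**Theorem 4.1.** *In the setting of Section 2, the estimator of Sections 3.1 and 3.3 satisfies, with probability at least $1-\delta$,*

$$\mathcal E_{P_0}(\hat h)\le C\min\left\{\sqrt{\frac{Kd}m},\ \ \log(Km)\min\Big\{\frac K{\sqrt m},\Big(\frac Km\Big)^{1/4}\Big\}+\alpha+\Lambda^c\Big(\frac{Kd}n\Big)^{1/4}\right\}+C\sqrt{\frac\ell m}.$$

The proof, in Appendix B.1, shows that a class which is often classified correctly has its mean near a sparse combination of fitted means. The other classes may be badly located, but they contribute little to the Bayes accuracy.

The second bound makes optimal use of the labels.

**Theorem 4.2.** *In the setting of Section 2, the estimator of Sections 3.2 and 3.3 satisfies, with probability at least $1-\delta$,*

$$\mathcal E_{P_0}(\hat h)\le C\min\left\{\sqrt{\frac{Kd}m},\ \ \sqrt{\frac Km}+\alpha+K^c\Big(\frac{d+\ell}n\Big)^{1/4}\right\}+C\sqrt{\frac\ell m}.$$

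The proof is in Appendix B.2. The exponent $c$ is large, and we have not optimized it. In both theorems, the Gaussian form of $P_0$ is used only for the branch $\sqrt{Kd/m}$. The other branch holds for every $P_0$ that has a density and satisfies $H(P_0,P_1)\le\alpha$.

**Theorem 4.3 (Lower bound).** *Let $K,d\ge2$, $m,n\ge1$ and $\alpha\ge0$. For every estimator, even one that knows $\alpha$, there are $P_0,P_1\in\mathcal G_K$ with $H(P_0,P_1)\le\alpha$ such that, with probability at least $1/7$,*

$$\mathcal E_{P_0}(\hat h)\ge \Psi/C,\qquad \Psi:=\min\left\{1,\ \sqrt{\frac{Kd}m},\ \sqrt{\frac Km}+\alpha+\Big(\frac{Kd}n\Big)^{1/4}\right\}.$$

Define the minimax risk as the smallest excess risk that some estimator guarantees with probability $9/10$ for all pairs in Section 2.

**Corollary 4.4.**

*(a) The minimax risk equals $\Psi$ up to logarithmic factors when $n\le d\max\{m,m^2/K^3\}$. It equals $\Psi$ up to absolute constants when $n\ge K^{4c}dm^2$. For all $m,n,d,\alpha$, it equals $\Psi$ up to constants depending only on $K$.*

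*(b) There is a constant $C'$ such that the following holds for $\epsilon\le1/C'$. If $m\le Kd/(C'\epsilon^2)$, then minimax risk at most $\epsilon$ requires*

$$\alpha=O(\epsilon),\qquad m=\Omega(K/\epsilon^2),\qquad n=\Omega(Kd/\epsilon^4).$$

*Conversely, if $\alpha\le\epsilon/C'$, either of the following budgets suffices.*

| Labels $m$ | Unlabeled samples $n$ |
|---|---|
| $\min\{K^2/\epsilon^2,K/\epsilon^4\}\cdot\operatorname{polylog}(K/\epsilon)$ | $\tilde O(Kd/\epsilon^4)$ |
| $O(K/\epsilon^2)$ | $O(K^{4c}d/\epsilon^4)$ |

For fixed $K$ and $\epsilon$, the conditions $\alpha=O(1/d)$ and $n=\Omega(d^3)$ are thus replaced by a small constant shift and $n=\Omega(d)$. Neither of the new conditions can be weakened in order.

Finally, we return to the original model, where the noise levels may be unknown.

**Corollary 4.5.** *Let $y$ be uniform on $\{\pm1\}$ and $P_0(X\mid y)=\mathcal N(y\mu_0,\sigma_0^2I)$. Let $P_{1,X}=\frac12\sum_{u=\pm1}\mathcal N(u\mu_1,\sigma_1^2I)$, where $\sigma_0,\sigma_1>0$. Put $\bar\alpha=\min\{1,\|\mu_0/\sigma_0-\mu_1/\sigma_1\|\}$. A linear classifier, computed in polynomial time from the samples alone, satisfies with probability at least $1-\delta$*

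$$\mathcal E_{P_0}(\hat h)\le C\min\Big\{\sqrt{d/m},\ \bar\alpha+\big((d+\ell)/n\big)^{1/4}\Big\}+C\sqrt{\ell/m}.$$

Under the conventions of (1) we have $\bar\alpha=O(\alpha)$, and this corollary implies a bound of the form (1) for $\delta\le1/2$.

- For $n\ge m$, use $\min\{a,b\}\le\sqrt{ab}$. This even replaces $\alpha$ by $\bar\alpha^2$.
- For $n<m$, use $\min\{1,\sqrt{d/m}\}\le(d/m)^{3/8}$.

The gain can be polynomial. With $\alpha=0$, $m=d$ and $n=d^3$, bound (1) is of order $d^{-1/4}$, while the corollary gives $d^{-1/2}$.

## 5 Conclusion

For $K$ spherical Gaussian classes with known noise level, a dimension-free label budget requires a shift of order at most $\epsilon$, order $K/\epsilon^2$ labels, and order $Kd/\epsilon^4$ unlabeled samples. Each threshold is attained without separation, the last up to logarithms.

We have not proved that one estimator attains the last two thresholds together when $K$ and $1/\epsilon$ both grow. In the window $d\max\{m,m^2/K^3\}<n<K^{4c}dm^2$, with $m\ge K$, our bounds can differ by a factor of $\min\{\sqrt K,(m/K)^{1/4}\}$, up to logarithms. Closing this gap, finding efficient algorithms for large $K$, and treating the robust loss are left open.

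## Appendix A: Auxiliary facts

**Fact A.1 (Minimum distance; Devroye and Lugosi, 2001).** Let $\mathcal F$ be a family of densities whose sets $\{f>f'\}$, $f,f'\in\mathcal F$, have VC dimension at most $V$. From $N$ samples of a density $g$, the minimum distance estimate $\hat f\in\mathcal F$ satisfies, with probability $1-\delta$,

$$\|\hat f-g\|_1\le3\inf_{f\in\mathcal F}\|f-g\|_1+C\sqrt{(V+\ell)/N}.$$

For mixtures of $K$ unit Gaussians in dimension at most $K$, one has $V\le K^C$ (Anthony and Bartlett, 1999, Theorem 8.14).

**Fact A.2 (Ashtiani et al., 2020).** From $n$ samples, any mixture of $K$ axis-aligned Gaussians in $\mathbb R^d$ can be estimated within $L^1$ distance $C\Lambda^C\sqrt{Kd/n}$, with probability $1-\delta$. If the true components have identity covariance, we may take the estimate to be such a mixture too. Replacing it by a nearly closest one costs a factor of at most $3$.

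**Fact A.3 (Robust mean; Lugosi and Mendelson, 2021; Diakonikolas, Kane and Pensia, 2020).** For each $1\le j\le c_0N$ there is an estimator with the following property. Take $N$ i.i.d. vectors with covariance $\Sigma$, and let an adversary replace at most $j$ of them. With probability $1-e^{-j}$, the estimate is within $C\sqrt{(\operatorname{tr}\Sigma+j\|\Sigma\|)/N}$ of the mean.

**Fact A.4 (Two-constants theorem; Ransford, 1995, Section 4.3).** Let $\Omega=\{s\in\mathbb C:|\Re s|<1,\ |\Im s|<1/8\}$. There is $\theta\in(0,1)$ with the following property. If $g$ is holomorphic on $\Omega$, $|g|\le A$ on $\Omega$, and $|g|\le B\le A$ on $[-\frac12,\frac12]$, then $|g(\sqrt3/2)|\le A^{1-\theta}B^\theta$.

**Fact A.5 (Maurey; Pisier, 1981).** Given finitely many Euclidean vectors $z_j$, some linear combination of at most $L$ of them is within $L^{-1/2}\sum_j\|z_j\|$ of $\sum_jz_j$.

We also use the elementary inequalities

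$$|\mathcal E_P(h)-\mathcal E_Q(h)|\le\|P-Q\|_1\le2H(P,Q),\qquad H^2(P,Q)\le\|P-Q\|_1,\tag{2}$$

$$|\mathbb E_Pg-\mathbb E_Qg|\le H(P,Q)\Big(\sqrt{\mathbb E_Pg^2}+\sqrt{\mathbb E_Qg^2}\Big).\tag{3}$$

## Appendix B: Proofs of the theorems

Splitting the samples into a bounded number of parts changes only constants, so we call the part sizes $m$ and $n$. Each proof uses a bounded number of events of probability $1-O(\delta)$, and rescaling $\delta$ again changes only constants. Unless stated otherwise, $Z$ is a standard Gaussian vector.

Two observations serve both upper bounds. First, by Hoeffding's inequality and a union bound, the validation error of every $h_j$ is within $\sqrt{(j+\ell)/(2m)}$ of its mean, with probability $1-2\delta$. Hence

$$\mathcal E_{P_0}(\hat h)\le\min_j\big\{\mathcal E_{P_0}(h_j)+2\sqrt{j/m}\big\}+2\sqrt{\ell/m}.\tag{4}$$

Second, let $(\pi^0,\mu^0)$ be the parameters of $P_0$. By (2),

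$$\mathcal E_{P_0}(h_0)\le\|\hat\pi-\pi^0\|_1+\Big(\sum_k\hat\pi_k\|\hat\mu_k-\mu^0_k\|^2\Big)^{1/2}\le C\sqrt{(Kd+\ell)/m}.\tag{5}$$

The first term is at most $C\sqrt{(K+\ell)/m}$ by bounded differences. Given the labels, $m$ times the sum is chi-squared with at most $Kd$ degrees of freedom. This proves the first branch of both theorems.

### B.1 Proof of Theorem 4.1

We may assume $m\ge K$. Let $\pi_k,\mu_k,f_k$ describe $P_1$, and put $p=\sum_kf_k$. By Fact A.2, $\|p-q\|_1\le\tau$, where in this proof

$$\tau=\max\{1/m,\ C\Lambda^C\sqrt{Kd/n}\}.$$

We may assume $\tau\le1$. Set

$$r^2=2\log(2K/\tau),\qquad t=r^{-2}\le\tfrac12,\qquad s_0=\sqrt{1-t},\qquad \rho_k=\min\{1,\operatorname{dist}(\mu_k,\Sigma_L)\}.$$

Let $\iota=1/L$ if $L<K$, and $\iota=0$ if $L=K$.

**Step 1: a local moment inequality.** If $X\sim\mathcal N(\mu,I)$, then $s_0X+\sqrt tZ$ and $\sqrt tX-s_0Z$ are independent unit Gaussians with means $s_0\mu$ and $\sqrt t\mu$. Define $a_k(x)=\pi_k\varphi(x-s_0\mu_k)$, $b_j(x)=\omega_j\varphi(x-s_0\lambda_j)$ and

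$$e(x)=\int\Big|\sum_ka_k(x)\varphi(z-\sqrt t\mu_k)-\sum_jb_j(x)\varphi(z-\sqrt t\lambda_j)\Big|\,dz .$$

Data processing gives $\int e(x)\,dx\le\tau$.

Let $\xi=\xi(x)$ be the fitted mean that minimizes $\|x-s_0\xi\|$, and put

$$B(x)=\sum_jb_j(x)(\lambda_j-\xi)(\lambda_j-\xi)^\top .$$

If $x=s_0\lambda_j+Z$, then $s_0\|\xi-\lambda_j\|^2\le2\langle Z,\xi-\lambda_j\rangle$. So $\|\xi-\lambda_j\|$ is at most $2/s_0$ times the largest absolute value of at most $K$ standard normal variables. Therefore $\int\operatorname{tr}B(x)\,dx\le C\log K$.

Fix $x$ and a vector $v$ with $\|v\|\le1$. The function $z\mapsto1-\exp(\|v\|^2/2)\cos\langle v,z-\sqrt t\xi\rangle$ is bounded by $3$ in absolute value. Its mean under $\mathcal N(\sqrt t\mu,I)$ is $1-\cos(\sqrt t\langle v,\mu-\xi\rangle)\ge0$. Integrating it against both mixtures gives, for every $k$,

$$a_k(x)\big(1-\cos(\sqrt t\langle v,\mu_k-\xi\rangle)\big)\le\tfrac t2\,v^\top B(x)v+3e(x).\tag{6}$$

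**Step 2: sparse approximation.** Fix $x$, $k$ and $\kappa>\iota\operatorname{tr}B$, where $B=B(x)$. Put

$$u=\mu_k-\xi,\qquad v_0=(I+B/\kappa)^{-1}u,\qquad \chi^2=\langle v_0,u\rangle=\|v_0\|^2+v_0^\top Bv_0/\kappa .$$

Then $u-v_0=\sum_jz_j$, where $z_j=\kappa^{-1}b_j\langle\lambda_j-\xi,v_0\rangle(\lambda_j-\xi)$. By Cauchy–Schwarz, $\sum_j\|z_j\|\le\chi\sqrt{\operatorname{tr}B/\kappa}$.

If $L<K$, Fact A.5 approximates $u-v_0$ within $\chi$ using $L$ of the $z_j$. If $L=K$, no approximation is needed. Since $\xi$ is a fitted mean and $\|v_0\|\le\chi$, both cases give $\rho_k\le2\min(\chi,1)$.

If $\chi>0$, take $v=v_0\min(\chi,1)/\chi^2$. Then

$$\|v\|\le1,\qquad\langle v,u\rangle=\min(\chi,1),\qquad v^\top Bv\le\kappa .$$

Use $1-\cos y\ge y^2/3$ for $|y|\le1$ in (6). This yields $a_k(x)\rho_k^2\le6\kappa+36e(x)/t$, which also holds when $\chi=0$. The right side does not depend on $k$. Let $\kappa\downarrow\iota\operatorname{tr}B$ and integrate:

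$$\int\max_k a_k(x)\rho_k^2\,dx\le Cr^2(\iota+\tau).\tag{7}$$

**Step 3: return to the original noise level.** For $s\in[s_0,1]$ and $\pi_k>0$, write $\Delta_j=\mu_j-\mu_k$ and

$$F_k(s)=\sum_j\frac{\pi_j}{\pi_k}\exp\Big(s\langle Z,\Delta_j\rangle-\frac{s^2}2\|\Delta_j\|^2\Big)\ge1,\qquad J(s)=\sum_k\pi_k\rho_k^2\,\mathbb E\frac1{F_k(s)} .$$

A change of variables shows that

$$J(1)=\int\frac{\sum_k\rho_k^2f_k^2}p,\qquad J(s_0)=\int\frac{\sum_k\rho_k^2a_k^2}{\sum_ja_j}\le\int\max_ka_k\rho_k^2 .$$

Classes with $\pi_k<\tau/K$ contribute at most $\tau$ to $J(1)$. Fix any other class. Then $\pi_j/\pi_k\le\pi_j\exp(r^2/2)$. With probability at least $1-\tau$, we have $|\langle Z,\Delta_j\rangle|\le r\|\Delta_j\|$ for all $j$. On this event:

- A term with $\|\Delta_j\|\ge6r$ has exponent at most $-3r^2$. All such terms together contribute at most $1$ to $F_k(s_0)$.
- For any other term, the exponents at $s_0$ and at $1$ differ by at most $t(6r^2+18r^2)=24$.

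Thus $F_k(s_0)\le CF_k(1)$ on this event. With (7), this gives

$$J(1)\le CJ(s_0)+2\tau\le Cr^2(\iota+\tau).\tag{8}$$

**Step 4: a good classifier in $\mathcal H_L$.** If $\rho_k<1$, choose $\bar\mu_k\in\Sigma_L$ at distance $\rho_k$ from $\mu_k$, and put $g_k=\pi_k\exp(-2r\rho_k)\varphi(\cdot-\bar\mu_k)$. If $\rho_k=1$, put $g_k=0$. The rule $\bar h=\arg\max_kg_k$ lies in $\mathcal H_L$. Since $f_{\bar h}\ge\max_kg_k-\sum_k(g_k-f_k)_+$,

$$\mathcal E_{P_1}(\bar h)\le\int\max_k(f_k-g_k)_++\sum_k\int(g_k-f_k)_+ .$$

Suppose $\rho_k<1$. The log-likelihood ratio of $\mathcal N(\bar\mu_k,I)$ to $\mathcal N(\mu_k,I)$ has absolute value at most $2r\rho_k$, outside a set of probability at most $\tau$ under either law. Off that set, $0\le f_k-g_k\le4r\rho_kf_k$. When $\rho_k=1$, this inequality holds everywhere. By Cauchy–Schwarz and (8),

$$\mathcal E_{P_1}(\bar h)\le4r\int\max_k\rho_kf_k+2\tau\le4r\sqrt{J(1)}+2\tau\le Cr^2(\sqrt\iota+\sqrt\tau).$$

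**Step 5: estimation.** There are at most $2^KK^{K(L+1)}$ choices of the supports of the $w_k$ and of the infinite offsets. For each choice, the predictions on $m$ points are determined by the signs of at most $mK^2$ linear forms in $K(L+2)$ variables. These have at most $(CmK^2)^{K(L+2)}$ sign patterns. The logarithm of the growth function is therefore at most $CKL\log(Km)$.

The Vapnik–Chervonenkis inequality and (2) give

$$\mathcal E_{P_0}(h_1)\le2\alpha+Cr^2(\sqrt\iota+\sqrt\tau)+C\sqrt{(KL\log(Km)+\ell)/m}.$$

We have $r^2\le C\log(Km)$. By the choice of $L$, each of $\sqrt\iota$, $\sqrt{KL/m}$ and $1/\sqrt m$ is at most $C\min\{K/\sqrt m,(K/m)^{1/4}\}$. Now (4) completes the proof. ∎

### B.2 Proof of Theorem 4.2

Here $\tau$ and $\zeta$ are as in Section 3.2, and we may assume $\tau\le1$. Let $P$ be obtained from $P_1$ by projecting its means onto $U$. Let $\pi_k,\mu_k,f_k$ describe $P$, and put $p=\sum_kf_k$. By Lemma C.1,

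$$H(P_0,P)\le\alpha':=\alpha+C\sqrt K\big((d+\ell)/n\big)^{1/4}.$$

The projected unlabeled data have exactly the law of the projection of $p$. On $U^\perp$, both $p$ and $q$ have an independent standard Gaussian factor. Fact A.1 therefore gives $\|p-q\|_1\le\tau$.

**Step 1: the true components lie in $\mathcal S$.** Fix $k$. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$ that annihilates $\mathcal W$ and satisfies

$$\int g\,\varphi_2(\cdot-\mu_k)=\operatorname{dist}(\varphi_2(\cdot-\mu_k),\mathcal W).$$

Let $G(x)=\mathbb E[g(x+Z)g(x-Z)]$, so that $|G|\le1$. If $X\sim\mathcal N(\mu,I)$, then $X+Z$ and $X-Z$ are independent with law $\mathcal N(\mu,2I)$. Hence

$$\int G\,\varphi(\cdot-\mu)=\Big(\int g\,\varphi_2(\cdot-\mu)\Big)^2 .$$

It follows that $\int Gq=0$ and

$$\pi_k\operatorname{dist}^2(\varphi_2(\cdot-\mu_k),\mathcal W)\le\int Gp=\int G(p-q)\le\tau .$$

Since $\pi_k^2\le\pi_k$, we conclude that $\pi_k\delta_{\mu_k}\in\mathcal S$.

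**Step 2: differences are nearly $K$-dimensional.** Every $\nu\in\mathcal D$ is a dipole with $N_1(\nu)\le1$ and $\|\nu*\varphi_2-w_\nu\|_1\le2\sqrt\tau/\zeta$. By Cramer's rule, $w_\nu=\sum_it_iw_{\nu_i}$ with $|t_i|\le2$.

The measure $\nu'=\nu-\sum_it_i\nu_i$ is a sum of at most $K+1$ dipoles, whose $N_1$-norms total at most $2K+1$. Also $N_2(\nu')\le2(2K+1)\sqrt\tau/\zeta$. Lemma C.2 gives

$$N_1(\nu')\le CK^{3/2}(\sqrt\tau/\zeta)^\theta=CK^{-5/2}.$$

Undoing the normalization in $\mathcal D$, we obtain

$$\operatorname{dist}(\nu*\varphi,\mathcal U)\le CK^{-5/2}\big(N_1(\nu)+\zeta\big)\qquad\text{for all }\nu\in\mathcal S-\mathcal S.\tag{9}$$

**Step 3: the pilot.** By Step 1, the pilot family contains $P$. Each comparison set in Fact A.1 consists of $K$ halfspaces, one per label, with normals in $U$. These sets have VC dimension at most $K(K+1)$. Hence

$$\sum_k\|\tilde f_k-f_k\|_1\le C\big(\alpha'+K\sqrt{\ell/m}\big).$$

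Apply (9) to the difference of the $k$th weighted atoms of $P$ and the pilot. Since $\tilde f_k\in\mathcal U$, the quantity $\beta=\sum_k\operatorname{dist}(f_k,\mathcal U)$ satisfies

$$K\beta\le C\big(\alpha'+\sqrt{\ell/m}+\zeta\big).\tag{10}$$

**Step 4: reduction to mean estimation.** The Auerbach property gives $|u|\le2D\|u\|_1w$ for $u\in\mathcal U$. For a unit vector $a$, the function $u=w\langle a,\psi\rangle$ has $\|u\|_1\le1$ by Cauchy–Schwarz. Thus $\|\psi(x)\|\le2D$ for all $x$.

Let $A_P=\mathbb E_P[e_y\psi(X)^\top]$. Write the best approximations of the $f_k$ in $\mathcal U$ as $w(A_*\psi)_k$. Orthonormality and the bound on $\psi$ give $\|A_*-A_P\|_F\le2D\beta$. For any matrix $A$, the rule $h=\arg\max_k(A\psi)_k$ therefore satisfies

$$\mathcal E_P(h)\le2\int\max_k|w(A\psi)_k-f_k|\le2\beta+2\|A-A_*\|_F\le2\|A-A_P\|_F+CK\beta.\tag{11}$$

**Step 5: estimation under the shift.** Let $Q$ have densities $f_kq/p$, and define $A_Q$ in the same way as $A_P$. Then $Q$ has marginal $q$, and $\|Q-P\|_1\le\tau$. Consequently

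$$\|A_Q-A_P\|_F\le2D\tau,\qquad H(P_0,Q)\le\gamma:=\alpha'+\sqrt\tau .$$

Let $p_0$ be the marginal density of $P_0$, and put $E=\{p_0\le4q\}$. Off $E$ we have $\sqrt{p_0}\le2(\sqrt{p_0}-\sqrt q)$. Hence $P_0(E^c)\le4\gamma^2$ and $Q(E^c)\le\gamma^2$.

For $\|M\|_F=1$, let $g(x,y)=(M\psi(x))_y$. Since $q\le2w$, we have $\mathbb E_Qg^2\le2$ and $\mathbb E_{P_0}[g^2\mathbf 1_E]\le8$. Likewise $\mathbb E_{P_0}[\|\psi\|^2\mathbf 1_E]\le8D$. So under $P_0$, the random matrix $Y=e_y\psi(X)^\top\mathbf 1_E(X)$ has covariance of norm at most $8$ and trace at most $8D$.

Apply (3) to $g\mathbf 1_E$, and Cauchy–Schwarz to $\mathbb E_Q[g\mathbf 1_{E^c}]$. Taking the supremum over $M$ gives $\|\mathbb E_{P_0}Y-A_Q\|_F\le C\gamma$.

By Bernstein's inequality, at most $j=\lceil C(m\gamma^2+\ell)\rceil$ labeled points fall outside $E$, with probability $1-\delta$. If $j>c_0m$, the claimed bound is trivial. Otherwise the observed matrices are i.i.d. copies of $Y$ with at most $j$ replacements. Fact A.3 then gives

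$$\|\hat A_j-A_P\|_F\le C\big(\sqrt{(K+\ell)/m}+\gamma+K\tau\big).$$

Combine this with (10), (11), (2) and (4). Since $K\tau$ and $\sqrt\tau$ are at most $\zeta$,

$$\mathcal E_{P_0}(\hat h)\le C\big(\sqrt{(K+\ell)/m}+\alpha'+\zeta\big).$$

This is the claim, with $c=4/\theta+c_1/2$. ∎

### B.3 Proof of Theorem 4.3

Let $J=\lfloor K/2\rfloor$, $D\in\{1,d-1\}$ and $0<s\le1$. For $\omega\in\{\pm1\}^{J\times D}$, place the vector $\vartheta_j=s\omega_j/\sqrt D$ in coordinates $2,\dots,D+1$. The law $P_\omega$ has classes $(j,\pm)$, with weights $1/(2J)$ and means $jRe_1\pm\vartheta_j$. A leftover class gets weight zero, and $R$ will be taken large. Let $\Phi$ be the standard normal distribution function.

**From classification to sign recovery.** Given a classifier $h$ and $z\in\mathbb R^{d-1}$, let

$$h_j(z)=\mathbb E_{x_1\sim\mathcal N(jR,1)}\big[\mathbf 1\{h(x_1,z)=(j,+)\}-\mathbf 1\{h(x_1,z)=(j,-)\}\big].$$

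The accuracy of $h$ on pair $j$ is at most $\frac12+\frac12e^{-s^2/2}\,\mathbb E[h_j(Z)\sinh\langle\vartheta_j,Z\rangle]$. Replacing $h_j$ by $\operatorname{sign}\langle\vartheta_j,\cdot\rangle$ turns this expression into $\Phi(s)$.

Let $b_j=\mathbb E[h_j(Z)Z]$, so that $\|b_j\|\le\sqrt{2/\pi}$. For $|a|\le1$ we have $|\sinh y|-a\sinh y\ge|y|-ay$. Hence the accuracy on pair $j$ falls short of $\Phi(s)$ by at least

$$\tfrac12e^{-1/2}\big(s\sqrt{2/\pi}-\langle\vartheta_j,b_j\rangle\big).$$

Estimate $\omega_j$ by the signs of the corresponding coordinates of $b_j$, and let $\varepsilon_j$ be the fraction of errors. Then $\langle\vartheta_j,b_j\rangle\le s\sqrt{2/\pi}\sqrt{1-\varepsilon_j}$, so the shortfall is at least $s\varepsilon_j/10$. The Bayes accuracy is at least $\Phi(s)-2\Phi(-R/2)$. With $\bar\varepsilon$ the average of the $\varepsilon_j$,

$$\mathcal E_{P_\omega}(h)\ge s\bar\varepsilon/10-2\Phi(-R/2).$$

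Suppose that flipping any one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality and Assouad's lemma, some $\omega$ has $\mathbb E\bar\varepsilon\ge1/4$. Then $\bar\varepsilon\ge1/8$ with probability at least $1/7$. For large $R$, the excess risk is at least $s/100$ on that event.

**Divergences.** One flip costs $2s^2/(JD)$ per labeled sample. For unlabeled samples from $P_\omega$, let

$$p_\vartheta(z)=\varphi(z)e^{-s^2/2}\cosh\langle\vartheta,z\rangle\ge e^{-s^2/2}\varphi(z).$$

A direct calculation gives $\int p_\vartheta p_{\vartheta'}/\varphi=\cosh\langle\vartheta,\vartheta'\rangle$. For neighbors $\vartheta,\vartheta'$, it follows that

$$\chi^2(p_\vartheta\|p_{\vartheta'})\le2e^{s^2/2}\big(\cosh s^2-\cosh(s^2(1-2/D))\big)\le Cs^4/D .$$

By convexity, one flip costs at most $Cs^4/(JD)$ per unlabeled sample.

**Three constructions.** Each of the following meets the divergence condition and has $H(P_0,P_1)\le\alpha$.

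1. Take $D=1$ and $P_1=P_0=P_\omega$. The unlabeled law does not depend on $\omega$. We may take $s=C^{-1}\min\{1,\sqrt{K/m}\}$.
2. If $\alpha>0$, take $D=d-1$ and $P_0=P_\omega$, and let $P_1$ have every $\vartheta_j=0$. Then $H(P_0,P_1)\le s/2$. We may take $s=C^{-1}\min\{1,\sqrt{Kd/m},\alpha\}$.
3. Take $D=d-1$ and $P_1=P_0=P_\omega$. We may take $s=C^{-1}\min\{1,\sqrt{Kd/m},(Kd/n)^{1/4}\}$.

The largest of these values of $s$ is at least $\Psi/(3C)$. ∎

### B.4 Proofs of the corollaries

*Corollary 4.4.* The following three implications hold:

- If $n\le dm$, then $(K/m)^{1/4}\le(Kd/n)^{1/4}$.
- If $n\le dm^2/K^3$, then $K/\sqrt m\le(Kd/n)^{1/4}$.
- If $n\ge K^{4c}dm^2$, then $K^c(d/n)^{1/4}\le1/\sqrt m$.

Part (a) now follows from Theorems 4.1 to 4.3 with $\delta=1/10$.

Under the hypotheses of (b), Theorem 4.3 forces $\Psi\le C\epsilon$. For large $C'$, the first two entries of $\Psi$ exceed $C\epsilon$. So each summand of the third entry is at most $C\epsilon$. The two budgets follow by substitution in Theorems 4.1 and 4.2. ∎

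*Corollary 4.5.* Let $\hat v$ be the top right singular vector of the unlabeled data matrix, and let $\hat\mu=m^{-1}\sum_iy_iX_i$. Select by validation among the linear rules with normals $\hat\mu$, $\hat v$ and $-\hat v$. Rescaling either sample does not change this procedure. We may therefore assume $\sigma_0=\sigma_1=1$, with a Hellinger shift of at most $2\bar\alpha$.

By (2), the first rule has excess risk at most $\|\hat\mu-\mu_0\|\le C\sqrt{(d+\ell)/m}$. One of the other two is the Bayes rule for $P_1$ with its means projected onto $\hat v$. By Lemma C.1 with $r=1$, and by (2), its excess risk is at most $C\bar\alpha+C((d+\ell)/n)^{1/4}$. Apply (4). ∎

## Appendix C: Auxiliary lemmas

**Lemma C.1 (Spectral projection).** *Suppose the means of $P_1\in\mathcal G_K$ lie in a subspace of dimension $r\le\min(K,d)$. Let $P$ be obtained by projecting them onto the span of the top $r$ right singular vectors of $n$ unlabeled samples. With probability $1-O(\delta)$,*

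$$H^2(P_1,P)\le CK\sqrt{(d+\ell)/n}.$$

*Proof.* Put $\eta=\sqrt{(d+\ell)/n}$. We may assume $\eta\le1$. Write the data matrix as $M+Z$, where the rows of $M$ are the sampled means and $Z$ has i.i.d. standard normal entries. Let $\Pi$ and $\hat\Pi$ be the true and estimated projections. Let $\Gamma$ project onto the column space of $M$.

Optimality of $\hat\Pi$ gives $\|(M+Z)(I-\hat\Pi)\|_F^2\le\|Z(I-\Pi)\|_F^2$. Expand this with $x=\|M(I-\hat\Pi)\|_F$, using $\operatorname{tr}\hat\Pi=\operatorname{tr}\Pi$:

$$x^2\le2x\|\Gamma Z\|_F+\langle Z^\top Z-nI,\hat\Pi-\Pi\rangle\le2x\|\Gamma Z\|_F+2r\|Z^\top Z-nI\| .$$

Standard Gaussian bounds (Vershynin, 2018, Chapters 3 and 4) give $\|\Gamma Z\|_F^2\le C(Kd+\ell)$ and $\|Z^\top Z-nI\|\le Cn\eta$. Thus $x^2/n\le CK\eta$.

The empirical frequencies of the hidden labels are within $C\sqrt{(K+\ell)/n}\le CK\eta$ of $\pi$ in $\|\cdot\|_1$. Hence

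$$H^2(P_1,P)\le2\sum_k\pi_k\min\{1,\|(I-\hat\Pi)\mu_k\|^2\}\le2x^2/n+CK\eta\le CK\eta.\qquad∎$$

The last lemma transfers an approximation from noise variance $2$ to variance $1$. Its constants depend on neither the dimension nor the positions of the atoms.

**Lemma C.2 (Removing noise).** *Let $\nu=\sum_{i=1}^L\nu_i$ be a sum of dipoles with $\sum_iN_1(\nu_i)\le M$. Then*

$$N_1(\nu)\le(C\sqrt L\,M)^{1-\theta}N_2(\nu)^\theta .$$

*Proof.* Let $T$ be the set of the at most $2L$ atoms. Let $\xi(x)\in T$ minimize $\|x-\xi/2\|$.

*Localization.* Let $\mu$ be within distance $1$ of some $\mu_*\in T$. Put $x=\mu/2+Z$ and $R=\|\mu-\xi(x)\|$. Fix $\xi\in T$ at distance $\Delta$ from $\mu$. The event $\xi(x)=\xi$ implies $\langle Z,\xi-\mu_*\rangle\ge(\Delta^2-1)/4$. By Chernoff's bound with parameter $1/4$, its probability is at most

$$\exp\big((\Delta+1)^2/32-(\Delta^2-1)/16\big).$$

Summing over $T$ gives

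$$\mathbb E\big[(1+R)^2e^{R^2/64}\big]\le CL.\tag{12}$$

*A holomorphic family.* Extend $\varphi$ holomorphically to $\mathbb C^d$. For $s$ in the rectangle $\Omega$ of Fact A.4, define

$$F_{\mu,s}(x,z)=\varphi(x-\mu/2)\,\varphi(z-su),\qquad u=\mu-\xi(x).$$

Then $|\varphi(z-su)|\le\varphi(z-(\Re s)u)\,e^{\|u\|^2/128}$. The derivative of $F_{\mu,s}$ in $\mu$ along a unit vector $v$ is

$$\partial_vF_{\mu,s}=F_{\mu,s}\cdot\big(\tfrac12v^\top(x-\mu/2)+s\,v^\top(z-su)\big).$$

Integrate in $z$, then use Cauchy–Schwarz and (12). For $\mu$ within distance $1$ of $T$,

$$\|F_{\mu,s}\|_1+\|\partial_vF_{\mu,s}\|_1\le C\,\mathbb E\big[(1+|v^\top Z|+R)e^{R^2/128}\big]\le C\sqrt L .$$

It follows that $\|F_{\mu,s}-F_{\mu',s}\|_1\le C\sqrt L\min\{1,\|\mu-\mu'\|\}$ for $\mu,\mu'\in T$. When $\|\mu-\mu'\|\le1$, this comes from integrating along the segment between them.

Now take a dipole $\nu_i=a\delta_\mu-a'\delta_{\mu'}$. Its total mass gives $|a-a'|\le N_1(\nu_i)$. The triangle inequality then gives $\min(a,a')N_1(\delta_\mu-\delta_{\mu'})\le2N_1(\nu_i)$. Also $N_1(\delta_\mu-\delta_{\mu'})\ge C^{-1}\min\{1,\|\mu-\mu'\|\}$. Hence $\|\int F_{\mu,s}\,d\nu_i(\mu)\|_1\le C\sqrt L\,N_1(\nu_i)$. Summing over $i$, the function $F_s=\int F_{\mu,s}\,d\nu(\mu)$ satisfies

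$$\|F_s\|_1\le C\sqrt L\,M\qquad\text{for all }s\in\Omega .$$

*Real parameters.* For real $s$, substitute $z'=z+s\xi(x)$. Then rotate $(x,z')$ so that the mean $(\mu/2,s\mu)$ becomes $(\sqrt{1/4+s^2}\,\mu,0)$. This shows that

$$\|F_s\|_1=N_{1/(1/4+s^2)}(\nu).$$

The right side is at most $N_2(\nu)\le M$ for $|s|\le1/2$, and it equals $N_1(\nu)$ at $s=\sqrt3/2$.

Let $g(s)=\iint F_s\operatorname{sign}(F_{\sqrt3/2})\,dx\,dz$. The integrand is holomorphic in $s$ with uniformly bounded $L^1$ norm, so $g$ is holomorphic on $\Omega$. Fact A.4 applied to $g$ proves the lemma. ∎
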